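# Bilevel Optimization with Second-Order Stationary Lower Levels Has Optimal Convergence Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) replace the nonconvex lower level of a bilevel problem by second-order stationarity, and state an $O(T^{-2/5})$ rate for an augmented hypergradient metric. We correct and improve this theorem. We first show that their metric can stay above $1/6$, even when all lower-level saddle points are strict and all local minima are global. The metric lacks a multiplier for the curvature constraint, and adding one gives a KKT metric. For this metric we propose GAPS (Gaussian Adaptive ProbeS), which converges at rate $O(T^{-1/2}\log(qT))$, where $q$ is the lower-level dimension. It needs no third derivatives, strict saddle property, or constraint qualification. When the lower-level Hessian at the output is uniformly positive definite, the same rate holds in the original metric. Finally, we prove that no randomized algorithm has a better exponent in the KKT metric.

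## 1 Introduction

Bilevel optimization (BLO) minimizes $f(x,y)$ subject to $y\in\arg\min g(x,\cdot)$, where $x\in\mathbb R^p$ and $y\in\mathbb R^q$. For nonconvex $g(x,\cdot)$ this constraint is intractable, while its relaxation $\nabla_yg=0$ admits saddle points. Zhang et al. (2026) therefore study the surrogate

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad \nabla_y g(x,y)=0,\quad \nabla^2_{yy}g(x,y)\succeq0. \tag{1}$$

Their main theorem states that the algorithm PROBE reduces a metric $\Pi$ to $O(T^{-2/5})$ in $T$ iterations. This metric is the squared norm of an augmented hypergradient plus the lower-level error.

Consider, however, the following example with $x,y\in\mathbb R^2$:

$$f=\sqrt{1+\|y\|^2},\qquad g=\tfrac12\|y\|^2-2\sqrt{3+\|y\|^2}-x^\top y. \tag{2}$$

Its solutions are $x=0$, $\|y\|=1$. At these points the gradient of $f$ is balanced by the semidefinite constraint in (1), which the hypergradient ignores. As a result, no algorithm can make $\Pi$ small as the augmentation vanishes.

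Accounting for this constraint raises two difficulties. **(i)** The Hessian is only Lipschitz, so the constraint need not be differentiable. **(ii)** Isotropic smoothing loses powers of $q$. Our contributions are as follows.

- **Convergence metric.** We show that the $O(T^{-2/5})$ theorem fails as stated. We give a KKT metric $\Pi_{\rm K}$ that controls $\Pi$ at nondegenerate points.
- **Algorithm and analysis.** We smooth the curvature constraint using Gaussian probes whose covariance adapts to the Hessian, at a cost of only $\log q$. This gives the rate $\widetilde O(T^{-1/2})$.
- **Optimality.** We prove a $T^{-1/2-o(1)}$ lower bound under the same assumptions.

**Table 1.** Comparison of guarantees. Cost counts gradients and Hessian-vector products (HVPs) to reach accuracy $\varepsilon$. The cost of PROBE is the sum of its inner-loop lengths.

| Algorithm | Metric | Validity | Rate | Cost |
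|---|---|---|---|---|
| PROBE, as stated | $\Pi$ | fails on (2) | $O(T^{-2/5})$ | $\widetilde O(\varepsilon^{-13/2})$ |
| **GAPS** | $\Pi_{\rm K}$ | general | $\widetilde O(T^{-1/2})$ | $\widetilde O(\min\{q\varepsilon^{-3},\varepsilon^{-21/4}\})$ |
| **GAPS** | $\Pi$ | nondegenerate output | $\widetilde O(T^{-1/2})$ | same |
| **Lower bound** | $\Pi_{\rm K}$ | all algorithms | $T^{-1/2-o(1)}$ | $\varepsilon^{-2+o(1)}$ |

## 2 Related Work

**1) BLO with nonconvex lower levels.** Xiao et al. (2023) and Dong et al. (2026) bound KKT residuals under Polyak–Łojasiewicz, spectral gap, or convexity conditions. Liu et al. (2024) use a Moreau envelope. Alcantara et al. (2026) obtain KKT guarantees for a fixed relaxation of the Moreau gap under a constraint qualification. These formulations impose only first-order stationarity on the lower level. Bolte et al. (2025) exclude degenerate critical points, and Jiang et al. (2025) handle bifurcations by smoothing the response of a prescribed algorithm. Ma et al. (2021) use lower-level second-order conditions to derive optimality conditions. The only earlier rate for (1) that we know is that of Zhang et al. (2026).

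**2) Single-level techniques.** Our metric is a finite-difference form of the approximate KKT conditions for nonlinear semidefinite programs (Andreani et al., 2020). Our update is a prox-linear step (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). A feasible start replaces constraint qualifications, as in Lin et al. (2022), and the recursive estimator is that of Nguyen et al. (2017) and Fang et al. (2018).

Our smoothing combines entropic smoothing of eigenvalues (Nesterov, 2007) with Gaussian smoothing (Nesterov and Spokoiny, 2017). Its fixed-point equation resembles the one in variational Gaussian approximation (Opper and Archambeau, 2009). The lower bound uses the zero-chain and random rotation framework of Carmon et al. (2020). The new ingredients are the smoothing in Lemma 3 and the multiscale chain in Lemma 4.

## 3 The Surrogate and Its Convergence Metric

Write $z=(x,y)$, $c=\nabla_yg$ and $H=\nabla^2_{yy}g$, and let $J$ be the Jacobian of $c$ in $z$. We identify $s\in\mathbb R^q$ with $(0,s)$. Norms are Euclidean or spectral unless marked, and $C$ denotes absolute constants.

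**Assumption 1.** The function $f$ is bounded below, $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz, and $\nabla^2g$ is $\rho$-Lipschitz.

Zhang et al. also take $f$ to be $\nu$-Lipschitz. They use a lower bound on the objective within their proof.

**Definition 1.** A point $z$ is a $\delta$-second-order stationary point ($\delta$-SOSP) if $\|c(z)\|\le\delta$ and $H(z)\succeq-\sqrt{\rho\delta}\,I$.

For such a point and $\sigma>0$, Zhang et al. set $\mu=\sqrt{\rho\delta}+\sigma$. They let $y^*_\mu$ minimize $g(x,\cdot)+\frac\mu2\|\cdot-y\|^2$ within distance $\sigma/\rho$ of $y$, and define

$$\Pi(z)=\|\nabla\Phi_\mu\|^2+\delta,\qquad \nabla\Phi_\mu=\big[\nabla_xf-\nabla^2_{xy}g\,(H+\mu I)^{-1}\nabla_yf\big](x,y^*_\mu).$$

Their theorem sends $\mu$ to zero.

**Proposition 1.** Example (2) satisfies Assumption 1 with $f$ smooth and Lipschitz, and every exact SOSP is a global lower-level minimizer. Yet $\Pi>1/6$ wherever it is defined with $\mu\le1/10$.

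A general theorem therefore needs a different metric. If $g\in C^3$, the KKT conditions of (1) at a feasible point are

$$\nabla f-J^\top v-\nabla_z\langle Z,H\rangle=0,\qquad Z\succeq0,\qquad\langle Z,H\rangle=0. \tag{3}$$

We replace the third derivative $\nabla_z\langle ss^\top,H\rangle$ by the second difference

$$\mathsf S(z,s)=\nabla g(z+s)+\nabla g(z-s)-2\nabla g(z).$$

**Definition 2 (KKT metric).** A probe $s\in\mathbb R^q$ is *admissible* if $\|s\|\le\sqrt{\delta/\rho}$ and $s^\top H(z)s\le0$. Let

$$\mathcal R_\delta(z)=\inf\Big\|\nabla f(z)-J(z)^\top v-\sum_i\lambda_i\mathsf S(z,s_i)\Big\|,$$

where the infimum is over $v\in\mathbb R^q$ and finitely many admissible $s_i$ with weights $\lambda_i\ge0$. Define

$$\Pi_{\rm K}(z)=\inf\{\mathcal R_\delta(z)^2+\delta:\ \delta>0,\ z\text{ is a }\delta\text{-SOSP}\}.$$

If $H(z)\succ0$, only the zero probe is admissible, and $\mathcal R_\delta$ is the usual residual of the hypergradient and adjoint equations. Appendix D relates $\Pi_{\rm K}$ to (3) in general.

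## 4 The Proposed GAPS Algorithm

Fix $\delta>0$ and $T\ge2$, and put $\delta_0=\delta/36$. The algorithm starts from a $\delta_0$-SOSP $z_0$ and a positive bound $\Delta\ge f(z_0)-\inf f$.

One run of perturbed gradient descent on $g(x_0,\cdot)$ supplies $z_0$. For $\delta_0\le\ell^2/\rho$, it succeeds with high probability after $\widetilde O(\ell\Delta_g/\delta_0^2)$ gradients, where $\Delta_g$ is the initial lower-level gap (Jin et al., 2017). The bound $\Delta$ is independent of $\delta$ if, for example, $g(x_0,\cdot)$ is coercive or $f(x_0,\cdot)$ is bounded.

Let $K$ be a sufficiently large absolute constant, and set

$$\gamma=\sqrt{\rho\delta_0},\quad\chi=4\log(2qT),\quad\eta=\frac\gamma\chi,\quad r=\frac\eta\rho,\quad\Lambda=\frac\Delta\gamma,\quad L=\ell+\frac{K\Lambda\rho}r,\quad b=\lceil\sqrt T\rceil.$$

For a $q\times q$ matrix $W$ and $\xi\sim N(0,I_q)$, define the sample

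$$X(z,W;\xi)=(A,B)=\Big(\frac{H(z+rW\xi)}\eta,\ -\frac{\mathsf S(z,rW\xi)}{\rho r^2}\Big),$$

and write $\bar X=(\bar A,\bar B)$ for its mean. Also define

$$\mathcal W(A)=\frac{e^{-(A+\chi I)/2}}{\sqrt{1+\operatorname{tr}e^{-(A+\chi I)}}},\qquad\varphi(w)=\Delta\sqrt{1+\|w\|^2/\delta_0^2}.$$

**Algorithm 1 (GAPS).** Set $W_0=0$. For $t=0,\dots,T-1$:

1. *Estimate $\hat X_t=(\hat A_t,\hat B_t)$.* If $b$ divides $t$, average $X(z_t,W_t;\xi)$ over $\lceil K\chi T\rceil$ fresh samples. Otherwise, add to $\hat X_{t-1}$ the average of $X(z_t,W_t;\xi)-X(z_{t-1},W_{t-1};\xi)$ over $\lceil K\chi b\rceil$ fresh samples.
2. *Adapt.* Choose $W_{t+1}$ with $\|W_{t+1}\|_F\le1$ and $\|W_{t+1}-\mathcal W(\hat A_t)\|_F\le T^{-1/2}$.
3. *Move.* Set $z_{t+1}=z_t+d_t$, where $\|\nabla m_t(d_t)\|\le\frac L4\|d_t\|$ and
$$m_t(d)=\langle\nabla f(z_t)+\Lambda\rho\hat B_t,d\rangle+\varphi\big(c(z_t)+J(z_t)d\big)+\tfrac L2\|d\|^2.$$

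Return $z_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$. Its certificate consists of $v=-\nabla\varphi(c(z_\tau)+J(z_\tau)d_\tau)$ and the admissible probes among $T$ fresh samples $s_i=rW_\tau\xi_i$, each with weight $\Lambda/(r^2T)$.

**1) Basic idea.** GAPS moves $x$ and $y$ together and decreases one fixed potential. The lower level is never solved again, so a jump to another branch cannot undo earlier progress.

**2) Adaptive probes.** The covariance $W_tW_t^\top$ concentrates on directions of negative curvature. Its trace is at most one, so the probes have length about $r$ in every dimension.

**3) Inexact steps.** The matrix $\mathcal W(\hat A_t)$ and the minimizer of the strongly convex function $m_t$ are valid choices in steps 2 and 3. The tolerances allow an implementation with HVPs.

## 5 Finite-Time Convergence Analysis of GAPS

An oracle call returns $\nabla f$, $\nabla g$ and $\nabla^2g$ at one point. Each iteration is one *round*, meaning a batch of calls chosen before any of their answers is seen.

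**Theorem 1.** Let Assumption 1 hold and $T\ge\max\{2,\ell^2/(\rho\delta)\}$. GAPS makes $O(\chi T^{3/2})$ oracle calls. With probability at least $3/4$, every iterate is a $\delta$-SOSP and the returned certificate shows that

$$\mathcal R_\delta(z_\tau)^2\le\frac CT\Big(\ell\Delta+\frac{\chi^2\rho\Delta^2}\delta\Big).$$

In particular, for $\delta=\chi\Delta\sqrt{\rho/T}$ and $T\ge\max\{2,\ell^4/(\rho^3\Delta^2)\}$,

$$\Pi_{\rm K}(z_\tau)\le C\Big(\frac{\Delta\sqrt\rho\,\log(2qT)}{\sqrt T}+\frac{\ell\Delta}T\Big).$$

*Proof sketch.* Appendix A first constructs a smooth penalty $P$ for negative curvature. The analysis then has three steps.

- **Step 1) Tracking.** The optimal $W$ is the fixed point of a contraction, so one update per iteration tracks it.
- **Step 2) Descent.** The potential $f+\varphi(c)+\Lambda P$ decreases up to tracking errors, which keeps the iterates nearly feasible.
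- **Step 3) Certification.** A short step gives a small KKT residual, and the inadmissible probes carry little weight.

The next two corollaries use the second choice of $\delta$ and treat $\ell,\rho,\Delta$ as constants.

**Corollary 1 (Original metric).** Suppose also that $f$ is $\nu$-Lipschitz. On the event of Theorem 1, if $H(z_\tau)\succeq\mu_0I$ for a fixed $\mu_0>0$, then $\Pi(z_\tau)=O(T^{-1/2}\log(qT))$ with $\sigma=\sqrt{\rho\delta}$.

**Corollary 2 (Cost).** With probability at least $2/3$, GAPS reaches $\Pi_{\rm K}\le\varepsilon$ using $\widetilde O(\min\{q\varepsilon^{-3},\varepsilon^{-21/4}\})$ gradients and HVPs.

**Theorem 2 (Lower bound).** Let $T$ be sufficiently large and let $Q\ge1$. Consider any randomized algorithm that makes $T$ rounds of at most $Q$ queries, each returning all derivatives of $f$ and $g$. There is a smooth instance with $q=1$, $\nu,\ell,\rho,\Delta\le C$, and an exact SOSP as starting point, on which the output satisfies

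$$\Pi_{\rm K}\ge T^{-1/2}e^{-C\sqrt{\log T}}$$

with probability at least $0.9$.

We add three comments. **First**, certificates can be checked. Running $\lceil\log(1/\beta)\rceil$ copies in parallel and keeping the best $\delta$-SOSP raises the success probability in Theorem 1 to $1-\beta$. **Second**, Corollary 1 uses the curvature condition of Zhang et al.'s Corollary 1, but only at the output. The trajectory may cross degenerate regions. **Third**, Theorems 1 and 2 determine the exponent for rounds. The optimal number of individual oracle calls lies between $\varepsilon^{-2+o(1)}$ and $\widetilde O(\varepsilon^{-3})$, and we do not close this gap.

## 6 Conclusion

The augmented hypergradient need not vanish at solutions of the second-order surrogate. Once the curvature constraint has a multiplier, approximate KKT points can be found at rate $\widetilde O(T^{-1/2})$ under smoothness alone, and the exponent is optimal. The exact oracle complexity and the practical performance of GAPS remain to be studied.

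## Appendix A: Proof of the Main Result

### A.1 A smooth curvature penalty

Throughout, $\|W\|_F,\|W'\|_F\le1$. For any matrix $M$ we have $\mathbb E\|M\xi\|^2=\|M\|_F^2$ and $\mathbb E\|M\xi\|^4\le3\|M\|_F^4$.

**Lemma 1.** Let $(A,B)=X(z,W;\xi)$, $(A',B')=X(z',W';\xi)$, and $\mathsf d=\|z-z'\|/r+\|W-W'\|_F$. Then

$$\|A-H(z)/\eta\|\le\|W\xi\|,\quad\|B\|\le\|W\xi\|^2,\quad\mathbb E\|A-A'\|^2\le\mathsf d^2,\quad\mathbb E\|B-B'\|^2\le16\mathsf d^2.$$

*Proof.* The claims for $A$ hold because $H$ is $\rho$-Lipschitz and $\eta=\rho r$. The derivatives of $\mathsf S$ in $z$ and in $s$ both have norm at most $2\rho\|s\|$. Hence $\|\mathsf S(z,s)\|\le\rho\|s\|^2$ and

$$\|B-B'\|\le2\|W\xi\|\,\|z-z'\|/r+(\|W\xi\|+\|W'\xi\|)\,\|(W-W')\xi\|.$$

By Hölder's inequality, the right side has $L^2$ norm at most $2\|z-z'\|/r+2\sqrt3\|W-W'\|_F$. ∎

**Lemma 2.** For symmetric $A,A'$, we have $\|\mathcal W(A)\|_F\le1$ and $\|\mathcal W(A)-\mathcal W(A')\|_F\le\frac12\|A-A'\|$.

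*Proof.* Put $M=-(A+\chi I)$ and $Y=e^{M/2}$, so that $\mathcal W=Y/\sqrt{1+\|Y\|_F^2}$. In an eigenbasis of $M$ with eigenvalues $a_i$, the derivative in direction $\dot M$ is

$$\dot Y_{ij}=\tfrac12\dot M_{ij}\int_0^1e^{(\theta a_i+(1-\theta)a_j)/2}\,d\theta.$$

Jensen's inequality gives $\dot Y_{ij}^2\le\frac18\dot M_{ij}^2(e^{a_i}+e^{a_j})$. Summing,

$$\|\dot Y\|_F^2\le\tfrac14\operatorname{tr}(\dot M^2e^M)\le\tfrac14\|\dot M\|^2\|Y\|_F^2.$$

The derivative of $Y\mapsto Y/\sqrt{1+\|Y\|_F^2}$ has norm at most $(1+\|Y\|_F^2)^{-1/2}$, so the chain rule finishes the proof. ∎

On $\mathcal Z=\{Z\succeq0:\operatorname{tr}Z\le1\}$, define

$$\psi(z,Z)=\frac2{r^2}\big(g(z)-\mathbb E\,g(z+rZ^{1/2}\xi)\big),$$

$$\operatorname{Ent}(Z)=-\operatorname{tr}(Z\log Z)-(1-\operatorname{tr}Z)\log(1-\operatorname{tr}Z).$$

The curvature penalty is

$$P(z)=\max_{Z\in\mathcal Z}\big\{\psi(z,Z)-\gamma\operatorname{tr}Z+\eta\operatorname{Ent}(Z)\big\}.$$

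**Lemma 3.**

(a) The map $W\mapsto\mathcal W(\bar A(z,W))$ has a unique fixed point $W^*(z)$, and $\|W^*(z)-W^*(z')\|_F\le\|z-z'\|/r$.

(b) $\nabla P(z)=\rho\bar B(z,W^*(z))$, and $\nabla P$ is $(8\rho/r)$-Lipschitz.

(c) $P(z)\ge\max\{0,-\lambda_{\min}(H(z))-2\gamma\}$. If $H(z)\succeq-\gamma I$, then $P(z)\le\gamma$.

*Proof.* (a) By Lemmas 1 and 2, the value of the map changes by at most $\mathsf d/2$. It is therefore a contraction of the Frobenius unit ball. Applying the same bound to two fixed points gives the Lipschitz estimate.

(b) For $Z\succ0$, the Gaussian identity $\nabla_Z\mathbb E\,h(Z^{1/2}\xi)=\frac12\mathbb E\,\nabla^2h(Z^{1/2}\xi)$ gives $\nabla_Z\psi=-\eta\bar A(z,Z^{1/2})$. This is bounded, so $\psi(z,\cdot)$ is Lipschitz on $\mathcal Z$.

At a boundary point of $\mathcal Z$, the entropy has slope $+\infty$ toward $I/(q+1)$. Every maximizer is therefore interior and satisfies

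$$\log Z-\log(1-\operatorname{tr}Z)\,I=-\bar A(z,Z^{1/2})-\chi I.$$

This says $Z^{1/2}=\mathcal W(\bar A(z,Z^{1/2}))$. By (a), the maximizer is unique and equals $W^*(z)^2$. Danskin's theorem and the symmetry of $\xi$ give the gradient formula. Lemma 1 and (a) give its Lipschitz constant.

(c) Taylor's theorem gives

$$|\psi(z,Z)+\langle Z,H(z)\rangle|\le\tfrac{\rho r}3\,\mathbb E\|Z^{1/2}\xi\|^3\le\eta.$$

For the lower bounds, take $Z=0$ and $Z=uu^\top$, with $u$ a unit eigenvector for $\lambda_{\min}$. If $H\succeq-\gamma I$, then $P\le\eta+\eta\log(q+1)\le\gamma$. ∎

### A.2 Proof of Theorem 1

The number of calls follows from the batch sizes. In Steps 1 and 2, the constants $C$ do not depend on $K$. Give pairs the norm $\|(A,B)\|^2=\|A\|^2+\|B\|^2$, and put

$$\epsilon_t=\|\hat X_t-\bar X(z_t,W_t)\|,\qquad E_t=\|W_t-W^*(z_t)\|_F,$$

$$\mathcal V=\sum_{t<T}\mathbb E\epsilon_t^2,\qquad\mathcal E=\sum_{t\le T}\mathbb EE_t^2,\qquad\mathcal D=\sum_{t<T}\mathbb E\|d_t\|^2/r^2.$$

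Strong convexity gives $\|d_t\|\le\frac4{3L}\|\nabla m_t(0)\|$, so these sums are finite by induction on $t$.

**Step 1) Tracking.** Lemmas 1–3 give

$$E_{t+1}\le T^{-1/2}+\tfrac12(\epsilon_t+E_t)+\|d_t\|/r.$$

Squaring, summing and using $E_0\le1$, we get $\mathcal E\le C(1+\mathcal V+\mathcal D)$.

Square-integrable martingale differences $Y_k$ of symmetric $q\times q$ matrices satisfy

$$\mathbb E\Big\|\sum_kY_k\Big\|^2\le C\log(2q)\sum_k\mathbb E\|Y_k\|^2$$

(Juditsky and Nemirovski, 2008). For Euclidean vectors the same holds with constant one.

Let $t_0\le t$ be the last multiple of $b$. The error $\hat X_t-\bar X(z_t,W_t)$ is the sum of the centered sample terms drawn in iterations $t_0,\dots,t$, and these are martingale differences. By Lemma 1,

$$\mathbb E\epsilon_t^2\le\frac C{KT}+\frac C{Kb}\sum_{k=t_0}^{t-1}\mathbb E\,\mathsf d_k^2,$$

where

$$\mathsf d_k=\|d_k\|/r+\|W_{k+1}-W_k\|_F\le2\|d_k\|/r+E_k+E_{k+1}.$$

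Each $k$ occurs for at most $b$ values of $t$, so $\mathcal V\le\frac CK(1+\mathcal D+\mathcal E)$. For large $K$, the two estimates combine to give

$$\mathcal E+\mathcal V\le C(1+\mathcal D). \tag{4}$$

**Step 2) Descent.** Let $F=f-\inf f+\varphi(c)+\Lambda P\ge0$. Lemma 3(c) gives $F(z_0)\le(2+\sqrt2)\Delta\le4\Delta$. The gradient error $e_t=\Lambda(\rho\hat B_t-\nabla P(z_t))$ satisfies $\|e_t\|\le\Lambda\rho(\epsilon_t+4E_t)$.

The function $\varphi$ is convex and $(\Delta/\delta_0)$-Lipschitz, and $J$ is $\rho$-Lipschitz. Since $\Lambda\rho/r=\chi\rho\Delta/\delta_0$, any $K\ge9$ gives $L\ge\ell+\rho\Delta/\delta_0+8\Lambda\rho/r$. Hence

$$F(z_{t+1})-F(z_t)\le m_t(d_t)-m_t(0)+\|e_t\|\|d_t\|.$$

Strong convexity and the condition on $d_t$ give $m_t(d_t)-m_t(0)\le-\frac L4\|d_t\|^2$. By Young's inequality,

$$F(z_{t+1})\le F(z_t)-\tfrac L8\|d_t\|^2+\tfrac2L\|e_t\|^2. \tag{5}$$

Put $\Xi=\frac2L\sum_t\|e_t\|^2$. The parameters satisfy

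$$\frac{\Lambda^2\rho^2}L\le\frac\Delta{K\chi}\le\frac{Lr^2}{K^2}.$$

Thus (4) and (5) imply

$$\mathbb E\,\Xi\le\frac{C\Delta}K+\frac{CLr^2\mathcal D}{K^2},\qquad\frac{Lr^2\mathcal D}8\le4\Delta+\mathbb E\,\Xi.$$

Fixing $K$ large enough, we obtain

$$Lr^2\mathcal D\le C\Delta,\qquad\mathbb E\,\Xi\le\Delta/8,\qquad\mathcal E+\mathcal V\le C\chi. \tag{6}$$

With probability at least $7/8$ we have $\Xi\le\Delta$, and then $F(z_t)\le5\Delta$ for all $t$. This gives $\|c(z_t)\|\le5\delta_0$. Since $\varphi\ge\Delta$, it also gives $P(z_t)\le4\gamma$. By Lemma 3(c), $H(z_t)\succeq-6\gamma I=-\sqrt{\rho\delta}\,I$. Every iterate is then a $\delta$-SOSP.

**Step 3) Certification.** We first bound the weight of the discarded probes. Condition on the run and on $\tau$, and write $w=W_\tau\xi$.

A probe is too long exactly when $\|w\|>6\chi$. Jensen's inequality gives $\mathbb Ee^{\|w\|^2/4}\le\sqrt2$, so $\mathbb E[\|w\|^2;\|w\|>6\chi]\le C/T$.

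For the curvature condition, put $W^*=W^*(z_\tau)$ and $A^*=\bar A(z_\tau,W^*)$, and let $N$ be the positive part of $A^*+\frac\chi2I$. We have $\|A^*-H(z_\tau)/\eta\|\le1$ and $\chi\ge4$. Hence $w^\top H(z_\tau)w>0$ implies $w^\top Nw\ge\frac\chi4\|w\|^2$, and

$$\mathbb E\big[\|w\|^2;\,w^\top H(z_\tau)w>0\big]\le\frac4\chi\|N^{1/2}W_\tau\|_F^2\le\frac8\chi\Big(\operatorname{tr}\big(N(W^*)^2\big)+\|N\|E_\tau^2\Big).$$

Since $(W^*)^2\preceq e^{-(A^*+\chi I)}$, the trace is at most $qe^{-\chi/2}\le1/T$. The hypothesis on $T$ gives $\|N\|/\chi\le\ell/\gamma+\frac12\le7\sqrt T$. By (6), $\mathbb EE_\tau^2\le C\chi/T$. Removing the conditioning,

$$\mathbb E\big[\|w\|^2;\ rw\text{ is inadmissible}\big]\le C\chi/\sqrt T. \tag{7}$$

Let $\tilde B$ be $1/T$ times the sum of $B(z_\tau,W_\tau;\xi_i)$ over the admissible probes. The residual vector of the certificate is

$$\nabla f(z_\tau)-J(z_\tau)^\top v+\Lambda\rho\tilde B=\nabla m_\tau(d_\tau)-Ld_\tau+\Lambda\rho(\tilde B-\hat B_\tau).$$

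The first two terms on the right have total norm at most $\frac54L\|d_\tau\|$, whose mean is at most $C\sqrt{L\Delta/T}$ by (6). The difference $\tilde B-\hat B_\tau$ has three parts:

- the discarded probes, of mean norm at most $C\chi/\sqrt T$ by (7) and Lemma 1;
- the error of an average of $T$ fresh samples, of mean norm at most $\sqrt{3/T}$;
- the error of $\hat B_\tau$, of mean norm at most $C\sqrt{\chi/T}$ by (6).

The mean residual norm is therefore at most $C\sqrt{(L\Delta+\chi^2\Lambda^2\rho^2)/T}$. Here $\Lambda^2\rho^2=\rho\Delta^2/\delta_0$ and $L=\ell+K\chi\rho\Delta/\delta_0$. Markov's inequality at level $1/8$ and a union bound with Step 2 prove the first claim. Substituting $\delta$ gives the second. ∎

### A.3 Proof of Corollary 1

Let $h=\nabla_xf-\nabla^2_{xy}g\,H^{-1}\nabla_yf$, evaluated at $z_\tau$. For every $v$,

$$h=(\nabla_xf-\nabla^2_{xy}g\,v)-\nabla^2_{xy}g\,H^{-1}(\nabla_yf-Hv).$$

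No nonzero probe is admissible, so $\|h\|\le(1+\ell/\mu_0)\mathcal R_\delta(z_\tau)$.

With $\mu=2\sigma$, the augmented objective is $(\mu_0+\sigma)$-strongly convex on the ball of radius $\sigma/\rho$. Hence $\|y^*_\mu-y_\tau\|\le\delta/(\mu_0+\sigma)<\sigma/\rho$. The inverses in $h$ and in $\nabla\Phi_\mu$ both have norm at most $1/\mu_0$. The Lipschitz assumptions and the resolvent identity then give $\|\nabla\Phi_\mu-h\|=O(\delta+\mu)=O(\sqrt\delta)$. Thus $\Pi=O(\mathcal R_\delta^2+\delta)$. ∎

### A.4 Proof of Corollary 2

Take $T=\widetilde O(\varepsilon^{-2})$. The initialization costs $\widetilde O(T)$ gradients for fixed $\Delta_g$. The condition number of $m_t$ is at most $1+\ell^2/(\rho\delta_0)=O(\sqrt T)$. Gradient descent from $d=0$ therefore meets the condition on $d_t$ with $\widetilde O(\sqrt T)$ HVPs. Forming each sampled $H$ from $q$ HVPs gives the total $\widetilde O(qT^{3/2})$.

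For the second bound, we store $\hat A_t$ implicitly. It is a linear combination of $O(\chi T)$ Hessians at known points, so a product with it costs $O(\chi T)$ HVPs. We use two published results.

- On $[0,a]$, the function $e^{-x}$ has a polynomial approximation of error $\theta$ and degree $O(\sqrt{(a+\log(1/\theta))\log(1/\theta)})$ (Sachdeva and Vishnoi, 2014).
- The trace of a positive semidefinite matrix can be estimated to relative error $\theta$, with failure probability $\beta$, from $O(\theta^{-1}\log(1/\beta))$ products (Meyer et al., 2021).

By (6), $\sum_t\epsilon_t^2\le C\chi$ with probability at least $0.99$. Also $\|\hat A_t-H(z_t)/\eta\|\le1+\epsilon_t$. On this event and that of Theorem 1, every $\hat A_t$ has spectrum in $[-C\chi,\ell/\eta+C\chi]$.

Choose a polynomial $\mathsf p$ within $(4qT)^{-1/2}$ of $e^{-(x+\chi)/2}$ on this interval. Its degree is $\widetilde O(1+\sqrt{\ell/\gamma})=\widetilde O(T^{1/8})$. With $\widetilde O(\sqrt T)$ products with $\mathsf p(\hat A_t)$, and failure probability $1/(100T)$, we find $n_t$ such that

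$$1\le\frac{n_t}{1+\operatorname{tr}\mathsf p(\hat A_t)^2}\le1+T^{-1/2}.$$

Then $W_{t+1}=\mathsf p(\hat A_t)/\sqrt{n_t}$ is valid: its Frobenius norm is at most one, and each approximation contributes error at most $\frac12T^{-1/2}$.

To account for failures, apply Theorem 1 to the run that substitutes $\mathcal W(\hat A_t)$ whenever this choice is invalid. With probability at least $2/3$, that run succeeds and never substitutes, so it equals the implemented run.

There are $\widetilde O(T^{3/2})$ products with the matrices $\mathsf p(\hat A_t)$, each costing $\widetilde O(T^{9/8})$ HVPs. The total is $\widetilde O(T^{21/8})=\widetilde O(\varepsilon^{-21/4})$. ∎

## Appendix B: Proof of the Lower Bound

Auxiliary symbols in this appendix are local to it. We hide a hard function $k(u)$ inside $\nabla_yg$. The product $y\,k(u)$ need not have a Lipschitz Hessian, so we build $k$ from pieces at several scales and truncate $y$ separately at each scale.

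### B.1 A multiscale chain

Fix smooth bounded functions on $\mathbb R$, with bounded derivatives, such that:

- $0\le\Gamma\le1$, $\Gamma=0$ on $[-2,2]$, and $\Gamma(a)=1$ for $|a|\ge3$;
- $\Psi$ is nondecreasing, $\Psi=0$ on $[-1,1]$, and $\Psi'(a)\ge1$ for $2\le|a|\le3$;
- $\pi(a)=a$ on $[-2,2]$.

Let $n\ge2$. A level-0 vector is empty. A level-$j$ vector is $u=(u^1,a_1,\dots,u^n,a_n)$, where each $u^i$ has level $j-1$ and the scalars $a_i$ are its *keys*. Its dimension $n+\dots+n^j$ lies in $[n^j,2n^j]$.

Put $\alpha_i=a_i/n^j$ and $M_j=C_0^jn^{j+1}$, with $C_0$ a large absolute constant. Starting from $D_0=1$ and $k_0=G_0=0$, define

$$D_j=\prod_{l\le n}\Gamma(\alpha_l),\qquad w_i=(1-\Gamma(\alpha_i))\prod_{l<i}\Gamma(\alpha_l),$$

$$h_j=-M_j\sum_l\Psi(\alpha_l)-n^j\sum_iw_iD_{j-1}(u^i)\pi(\alpha_i),$$

$$k_j=h_j+\sum_iw_ik_{j-1}(u^i),\qquad G_j(u,y)=n^j\pi(y/n^j)\,h_j+\sum_iw_iG_{j-1}(u^i,y).$$

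Then $k_j(0)=0$, and $G_j=y\,k_j$ for $|y|\le2n$.

**Lemma 4.** For $j\ge1$:

(a) On the set where $|u_m|<1$ for all $m\ge m_0$, the function $G_j$ does not depend on the coordinates $u_m$ with $m>m_0$.

(b) If some key has $|\alpha_l|\le3$, and $|\beta|\le2n^{j+1}$, then some coordinate satisfies $|u_m|\le3n^j$ and $\partial_m(k_j-\beta D_j)\le-1$.

(c) For an absolute constant $C_1\ge1$ and $0\le m\le3$, we have $\|\nabla^mG_j\|\le C_1^jn^6\,n^{j(2-m)_+}$.

*Proof.* The vector $(w_1,\dots,w_n,D_j)$ is multi-affine in the numbers $\Gamma(\alpha_l)$, and it is a probability vector whenever they lie in $[0,1]$. Its mixed partial derivatives of order $m$ in these numbers therefore have $\ell_1$ norm at most $2^m$. We prove each claim by induction on $j$.

(a) Let coordinate $m_0$ belong to the group $(u^i,a_i)$. Then $\Psi(\alpha_l)=\Gamma(\alpha_l)=0$ for $l\ge i$, and $w_l=0$ for $l>i$. Later coordinates can enter only through $G_{j-1}(u^i,y)$ and $D_{j-1}(u^i)\pi(\alpha_i)$. If coordinate $m_0$ is $a_i$, neither term involves a later coordinate. Otherwise, induction handles the first term, and the second vanishes because the last key of $u^i$ is small.

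(b) The recursion gives $|k_{j-1}|\le CnM_{j-1}=CM_j/C_0$, with $C$ independent of $C_0\ge2$. Also $n^{j+1}\le M_j/C_0$. If some $|\alpha_l|\in[2,3]$, the $\Psi$ term dominates and

$$\partial_{a_l}(k_j-\beta D_j)\le-(1-C/C_0)\,M_j/n^j\le-1.$$

Otherwise, let $i$ be the first index with $|\alpha_i|<2$. Near $u$,

$$k_j-\beta D_j=-M_j\sum_l\Psi(\alpha_l)+k_{j-1}(u^i)-a_iD_{j-1}(u^i).$$

If $D_{j-1}(u^i)=1$, the derivative in $a_i$ is at most $-1$. This covers $j=1$. If $D_{j-1}(u^i)<1$, some key of $u^i$ has modulus at most $3n^{j-1}$, and induction applies with $\beta=a_i$.

(c) Along a unit direction, the $m$th derivative of $(w,D_j)$ has $\ell_1$ norm at most $Cn^{-(j-1)m}$, because the direction has $\ell_1$ norm at most $n$ on the keys. Likewise, the $m$th derivative of $D_{j-1}$ is at most $Cn^{-(j-2)m}$. Hence $\|\nabla^mh_j\|\le CC_0^jn^6n^{j(1-m)}$. The first term of $G_j$ thus has $m$th derivative at most $CC_0^jn^6n^{j(2-m)}$.

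By the Leibniz rule and induction, the second term has $m$th derivative at most

$$C\sum_{m'\le m}n^{-(j-1)m'}\,C_1^{j-1}n^6\,n^{(j-1)(2-m+m')_+}\le CC_1^{j-1}n^6\,n^{(j-1)(2-m)_+}.$$

A large $C_1$ closes the induction. ∎

### B.2 Proof of Theorem 2

**The instance.** Let $j$ be the least integer with $2^{j^2}>T$, and take $n=2^j$. Write $G=G_j$ and $k=k_j$, let $N>T$ be the dimension at level $j$, and put $B=C_1^jn^6$. Then $B$ and $N/T$ are both $e^{O(\sqrt{\log T})}$. Set

$$\varepsilon=\frac1{12B\sqrt N},\qquad b=\sqrt{\varepsilon/N}=12B\varepsilon^{3/2},\qquad R=3\sqrt N.$$

Thus $\varepsilon\ge T^{-1/2}e^{-C\sqrt{\log T}}$, and $b/\varepsilon\to0$ as $T\to\infty$.

Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $U_m$. Let $\varrho(u)=\theta(\|u\|^2/R^2)\,u$, where $\theta$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero beyond 4. For $x=(u,t)\in\mathbb R^d\times\mathbb R$, define

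$$\tilde G(u,y)=\frac{b^3}B\,G\Big(\frac{U^\top\varrho(u)}b,\frac yb\Big),$$

$$g=\varepsilon\Big(y^2-ty+\int_0^y\sqrt{\varepsilon^2+s^2}\,ds\Big)+\tilde G,\qquad f=\phi(t-2y)+\sqrt{R^2+\|u\|^2},$$

where $\phi(a)=\log(1+e^{a+2})$.

The first three derivatives of $\varrho$ are at most $C$. By Lemma 4(c), so are those of $\tilde G$, and

$$|\tilde G_y|\le b^2N=\varepsilon,\qquad|\tilde G_{yy}|\le b,\qquad\|\nabla_u\tilde G_y\|\le Cb.$$

Hence $\nu,\ell,\rho\le C$, and $H\ge\varepsilon-b>0$ everywhere. The starting point $(u,t,y)=(0,\varepsilon,0)$ is an exact SOSP with $f-\inf f\le3$.

**Accurate points lie at the end of the chain.** Suppose $\Pi_{\rm K}(z)<\varepsilon$. No nonzero probe is admissible, so $|c|\le\varepsilon$ and $\|\nabla f+(\omega/\varepsilon)\nabla c\|\le\sqrt\varepsilon$ for some $\omega\in\mathbb R$.

The bound on $c$ gives $t-2y\ge-2$, so $\phi'\in[\frac12,1]$. The $t$-component of the residual gives $|\phi'-\omega|\le\sqrt\varepsilon$, so $\omega\in[\frac14,2]$. The $y$-component then gives

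$$\frac{|y|}{\sqrt{\varepsilon^2+y^2}}\le12\sqrt\varepsilon+\frac b\varepsilon\le\frac{2b}\varepsilon.$$

Therefore $|y|<3b$. The $u$-component gives $\|u\|/\sqrt{R^2+\|u\|^2}\le\sqrt\varepsilon+Cb/\varepsilon$, so $\|u\|<R$.

Near this point, neither $y$ nor $u$ is truncated. The $u$-component of the residual therefore equals

$$\frac u{\sqrt{R^2+\|u\|^2}}+12\,\omega\sqrt\varepsilon\;U\nabla k(U^\top u/b).$$

If $|\langle U_N,u\rangle|<b$, apply Lemma 4(b) with $\beta=0$. It gives a column $U_m$ whose inner product with this vector is at most $3Nb/R-3\sqrt\varepsilon=-2\sqrt\varepsilon$, a contradiction. We conclude that

$$\Pi_{\rm K}(z)<\varepsilon\quad\Longrightarrow\quad|\langle U_N,\varrho(u)\rangle|\ge b. \tag{8}$$

**Each round reveals one link.** Draw $U$ uniformly, and treat the output as a query in round $T+1$. Consider a modified run in which round $i$ is answered with $U_{i+1},\dots,U_N$ replaced by zero.

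Its round-$i$ queries depend only on the random seed and $U_1,\dots,U_{i-1}$. Given these, each $U_m$ with $m\ge i$ is uniform on a sphere of dimension at least $d-N$. Since $\|\varrho\|\le2R$, every such query satisfies

$$\Pr\big(|\langle U_m,\varrho(u)\rangle|\ge b\big)\le2e^{-(d-N)b^2/(8R^2)}.$$

For a large enough $d=\operatorname{poly}(T)\log(2Q)$, none of these events occurs with probability at least $0.9$. In that case Lemma 4(a) shows that the modified and true functions agree near every query, so the two runs coincide. Since $N\ge T+1$, (8) shows that the output has $\Pi_{\rm K}\ge\varepsilon$. Averaging over $U$ gives a fixed hard instance. ∎

## Appendix C: Details of the Illustrative Example

*Proof of Proposition 1.* In (2), the first two derivatives of $f$ and the second and third derivatives of $g$ are bounded, and $f\ge1$. With $a(y)=1-2/\sqrt{3+\|y\|^2}$,

$$c=a(y)\,y-x,\qquad H=a(y)I+\frac{2yy^\top}{(3+\|y\|^2)^{3/2}}\preceq I,\qquad\lambda_{\min}(H)=a(y).$$

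The exact SOSPs are therefore the points with $x=a(y)y$ and $\|y\|\ge1$. For $x\ne0$ there is exactly one, because $a(y)\|y\|$ increases with $\|y\|\ge1$. For $x=0$ they form the unit circle, on which $g$ is constant. Since $g(x,\cdot)$ is coercive, all of them are global minimizers.

Now let $z$ be a $\delta$-SOSP and $\mu\le1/10$. From $\|y^*_\mu-y\|\le\sigma/\rho$ we get $a(y^*_\mu)\ge-\sqrt{\rho\delta}-\sigma=-\mu$. Thus $\|y^*_\mu\|^2\ge4/1.21-3>0.3$, and $0\preceq H+\mu I\preceq1.1I$ at $y^*_\mu$. Since $\nabla_xf=0$ and $\nabla^2_{xy}g=-I$,

$$\|\nabla\Phi_\mu\|^2=\frac{\|(H+\mu I)^{-1}y^*_\mu\|^2}{1+\|y^*_\mu\|^2}\ge\frac{0.3}{1.21\cdot1.3}>\frac16.\qquad∎$$

In contrast, each solution $(0,y)$ satisfies (3) with $v=0$ and $Z=2\sqrt2\,uu^\top$, where $u\perp y$ is a unit vector. Indeed, $\nabla_yf=y/\sqrt2$ and $\nabla_y(u^\top Hu)=y/4$ there.

The gap in the argument of Zhang et al. is that $\Phi_\mu$ depends on its proximal center. Parts C and D of their proof telescope its values without accounting for the change of center between iterations.

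## Appendix D: Scope of the KKT Guarantee

**Proposition 2.** Let $g\in C^3$. Every feasible point satisfying (3) has $\Pi_{\rm K}=0$. Conversely, suppose $z_k\to\bar z$ and $\Pi_{\rm K}(z_k)\to0$. Then $\bar z$ is feasible for (1), and there is $(\lambda_0,v,Z)\ne0$ such that, at $\bar z$,

$$\lambda_0\nabla f-J^\top v-\nabla_z\langle Z,H\rangle=0,\qquad\lambda_0\ge0,\quad Z\succeq0,\quad\langle Z,H\rangle=0.$$

Under Robinson's constraint qualification, which excludes $\lambda_0=0$, the point $\bar z$ satisfies (3).

*Proof.* As $(z,s)\to(\bar z,0)$, Taylor's theorem gives $\mathsf S(z,s)=\nabla_z\langle ss^\top,H\rangle(\bar z)+o(\|s\|^2)$.

For the first claim, write $Z=\sum_i\zeta_iu_iu_i^\top$ with $Hu_i=0$. Take $s_i=\theta u_i$ and $\lambda_i=\zeta_i/\theta^2$, and let $\theta\to0$.

For the converse, feasibility follows by continuity. Choose certificates at $z_k$ whose residuals and tolerances tend to zero, and put $Z_k=\sum_i\lambda_is_is_i^\top$. Then $\langle Z_k,H(z_k)\rangle\le0$. Divide the residual by $1+\|v_k\|+\operatorname{tr}Z_k$ and pass to a convergent subsequence of the normalized multipliers. The limit satisfies the stationarity equation and $\langle Z,H(\bar z)\rangle\le0$. Equality holds because both matrices are positive semidefinite. ∎

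The guarantee is one of stationarity for (1). It does not assert global optimality at either level.
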